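\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}

\title{Learning the topological layers of a dense linear non-Gaussian DAG:\\ the minimax sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The topological layers of a directed acyclic graph (DAG) describe its causal hierarchy. In high dimensions they are usually learned together with the edges, under sparsity. We determine the sample size needed for the layers alone in a linear non-Gaussian DAG with arbitrary degrees and depth, without faithfulness or a lower bound on individual edges. Suppose that there are $p$ nodes, that the covariance eigenvalues are at most $\Lambda$, and that the edges from each non-leaf node to the next layer have Euclidean norm at least $b$. For sub-Gaussian noises separated from the Gaussian law, the minimax sample size for exact recovery of all layers is of order
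\[
\frac{\sqrt{p\log p}}{b^2}+\min\Big\{p,\ \frac{\sqrt{\Lambda p\log p}}{b^2}\Big\},
\]
and it is attained in polynomial time. Thus a dense DAG can be ordered from far fewer observations than nodes, even when none of its edges is detectable. The rate also has a transition when the sample size is of order $p$, beyond which the spectrum no longer matters. For bounded depth, spectrum and $1/b$, we show that order $\sqrt p\log p$ observations suffice for non-Gaussian noises with only four bounded moments.
\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) records which variables lie upstream of which, and which pairs are directly linked. When a variable acts through a large number of small effects, the individual links may be too weak to detect with the available data. It is natural to ask whether the causal hierarchy can still be learned.

The linear non-Gaussian DAG is a suitable model for this question, since it is identifiable from observational data \citep{Shimizu2006}. Existing methods fall roughly into two groups. Those in the first group allow dense graphs but use regressions on up to $p-1$ nodes. Examples are DirectLiNGAM \citep{Shimizu2011} and ancestor regression \citep{Schultheiss2023}. They need a sample size $n$ of at least $p$, and \citet{Yanashima2026} prove that the former degenerates when $n<p$. Those in the second group allow $n<p$ but assume sparsity. \citet{Wang2020} bound the in-degree and impose parental faithfulness. \citet{Zhao2021} remove faithfulness by reconstructing topological layers from the bottom up. Their guarantee needs $n\gtrsim d^6\log p$ for Markov blankets of size $d$, an incoherence condition, and an assumed gap in distance covariance. For in-degree $d_{\rm in}$, \citet{Oh2025} obtain the optimal order $d_{\rm in}\log(p/d_{\rm in})$ under regularity and separation conditions, and \citet{Oh2026} extend this to feedback. None of these guarantees reaches $n=o(p)$ when degrees are proportional to $p$. Other work with $n<p$ concerns exogenous variables \citep{Sogawa2011} or the direction between two given blocks \citep{Zscheischler2011}.

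In this paper, we take the layers of \citet{Zhao2021} as the target of inference. Layers have two properties that suit dense graphs. Between consecutive layers, total and direct effects coincide, so many weak edges accumulate without cancellation. Moreover, the lowest layer is removed by discarding variables, so errors do not propagate upward. The difficulty is to recognize a leaf. The criterion of \citet{Zhao2021} uses a column of the precision matrix, which is now dense and cannot be consistently estimated with $n=o(p)$. We replace the covariance matrix by a contour integral of tilted covariance matrices. The resulting matrix has bounded rank whatever the graph, and the equation that characterizes a leaf has a sparse solution.

Our main contribution is the minimax sample size for exact layer recovery,
\begin{equation}\label{eq:rate}
n^*(p,\Lambda,b)=\frac{\sqrt{p\log p}}{b^2}+\min\Big\{p,\ \frac{\sqrt{\Lambda p\log p}}{b^2}\Big\},
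\end{equation}
where $\Lambda$ bounds the covariance eigenvalues and $b$ is the aggregate strength of the edges from a node to the next layer. Theorem \ref{thm:upper} attains this order in polynomial time, and Theorem \ref{thm:lower} shows that no method improves on it. The two bounds match up to constants for all $1\le\Lambda\le p$ and $0<b\le1$. The upper bound is uniform over the edge weights and does not depend on the degrees or the number of layers. Theorem \ref{thm:moment} extends recovery with $n=o(p)$ to heavy-tailed noises when the depth is bounded.

Several ingredients come from earlier work. Hessians of the log characteristic function were used for independent component analysis by \citet{Yeredor2000} and \citet{Goyal2014}. The quantitative link between zero-free transforms and normality is due to \citet{Michelen2019} and \citet{Eremenko2021}. That non-Gaussian noise can protect a moment equation against a poorly estimated regression was shown by \citet{Mackey2018}. Our linear program follows \citet{Cai2011}. The quadratic statistic and the random-sign prior are standard in high-dimensional testing \citep{Chen2010,Ingster2010}.

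Section \ref{sec:pre} fixes the model. Section \ref{sec:layers} characterizes the layers at the population level, and Section \ref{sec:alg} turns this into an algorithm. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:disc} discusses their limits. Proofs are in the Appendix.

\section{Preambles}\label{sec:pre}

Let $\mathcal G$ be a DAG on $\cN=\{1,\dots,p\}$, $p\ge2$. We observe independent copies of $x\in\mathbb R^p$ satisfying
\begin{equation}\label{eq:sem}
x_k=\sum_{j\in{\rm pa}_k}\beta_{kj}x_j+\sigma_k\xi_k,\qquad k\in\cN,
\end{equation}
where ${\rm pa}_k$ is the parent set of $k$, $\beta_{kj}\ne0$ exactly when $j\in{\rm pa}_k$, and $\sigma_k>0$. The noises $\xi_k$ are mutually independent with mean zero and variance one. Their laws are unknown and may differ. With $B=(\beta_{kj})$,
\[
x=A\xi,\qquad A=(I-B)^{-1}\diag(\sigma_1,\dots,\sigma_p),\qquad \Sigma=E(xx^\top)=AA^\top .
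\]
Write $a_j$ for the $j$-th column of $A$ and $a_{kj}$ for its entries. Then $a_{jj}=\sigma_j$, and $a_{kj}/\sigma_j$ is the total effect of $j$ on $k$. It vanishes unless $j=k$ or $j$ is an ancestor of $k$.

We write $e_l$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Sets used as subscripts select subvectors and submatrices.

\section{Topological layers}\label{sec:layers}

Following \citet{Zhao2021}, let $\cA_t$, $t=0,\dots,T-1$, consist of the nodes whose longest directed path to a leaf has length $t$, and put $\cS_t=\bigcup_{s\ge t}\cA_s$. Listing the layers from the top gives a causal ordering. The set $\cS_t$ contains all ancestors of its members. Hence $x_{\cS_t}$ again follows \eqref{eq:sem}, and its leaves are the nodes of $\cA_t$.

Each edge strictly lowers the layer index, so a directed path between consecutive layers is a single edge. For $l\in\cS_t$ and $\cU=\cS_t\setminus\{l\}$, it follows that
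\begin{equation}\label{eq:nocancel}
\sigma_l^{-2}\|(a_l)_{\cU}\|^2\
\begin{cases}
=0,& l\in\cA_t,\\
\ge\sum_{k\in\cA_{s-1}}\beta_{kl}^2>0,& l\in\cA_s,\ s>t.
\end{cases}
\end{equation}
No faithfulness assumption is involved.

\subsection{Reconstruction from residues}

A centered variable $\xi$ is sub-Gaussian with parameter $\gamma$ if $Ee^{u\xi}\le e^{\gamma^2u^2/2}$ for all real $u$. Its moment generating function is then entire. In place of the Darmois--Skitovich theorem we use the following version of the stability results of \citet{Michelen2019} and \citet{Eremenko2021}. Here $\Phi$ is the standard normal distribution function.

\begin{lem}\label{lem:zero}
Let $\xi$ have mean zero and variance one, and be sub-Gaussian with parameter $\gamma$. If $\sup_u|P(\xi\le u)-\Phi(u)|\ge\nu>0$, then $Ee^{z\xi}=0$ for some complex $z$ with $|z|\le30\gamma^2/\nu$.
\end{lem}

Put $M_j(z)=Ee^{z\xi_j}$ and $\varphi_l(z)=Ee^{zx_l}=\prod_jM_j(a_{lj}z)$. For a radius $r$, define the \emph{residue matrix} of node $l$ by
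\begin{equation}\label{eq:Q}
Q^{(l)}=-\frac1{2\pi\ii}\oint_{|z|=r}zH_l(z)\,dz,\qquad
H_l(z)=\frac{E(xx^\top e^{zx_l})}{\varphi_l(z)}-\frac{E(xe^{zx_l})E(xe^{zx_l})^\top}{\varphi_l(z)^2}.
\end{equation}
Each entry of $Q^{(l)}$ depends on the law of at most three variables.

\begin{theorem}\label{thm:pop}
Suppose that the noises in \eqref{eq:sem} are sub-Gaussian and that $\varphi_l$ has no zero on $|z|=r$. Let $q_j$ be the number of zeros of $z\mapsto M_j(a_{lj}z)$ in $|z|<r$, with multiplicity, and let $\cI=\{j:q_j\ge1\}$. Then
\begin{equation}\label{eq:Qform}
Q^{(l)}=\sum_{j\in\cI}\frac{q_j}{a_{lj}^2}\,a_ja_j^\top .
\end{equation}
If $l\in\cI$ and $l\in\cS_t$, then $l\in\cA_t$ if and only if the equation $Q^{(l)}_{\cS_t\cS_t}w=e_l$ has a solution.
\end{theorem}

Lemma \ref{lem:zero} ensures that $l\in\cI$ for a radius that does not depend on $p$, and Jensen's formula then bounds $|\cI|$. Weak ancestors have all their zeros outside the circle. They contribute exactly nothing to \eqref{eq:Qform}, however many they are.

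\subsection{An illustrative example}

Let all noises be uniform on $[-\sqrt3,\sqrt3]$, let $m\ge2$, and consider
\[
x_1=\xi_1,\quad x_2=x_1+\xi_2,\quad x_3=x_2-x_1+\frac1{\sqrt m}\sum_{j=4}^{m+3}x_j+\xi_3,\quad x_j=\xi_j\ \ (j\ge4).
\]
The two paths from node 1 to node 3 cancel, and the third column of the precision matrix has no zero entry. The zeros of $M_j$ are $\pm\ii\pi k/\sqrt3$, $k\ge1$. Take $r=2$.

For $l=3$ we get $\cI=\{2,3\}$ and $Q^{(3)}=2(e_2+e_3)(e_2+e_3)^\top+2e_3e_3^\top$. The vector $w=(e_3-e_2)/2$ solves $Q^{(3)}w=e_3$, so two coordinates certify that node 3 is a leaf, for every $m$. For $l=2$ we get $\cI=\{1,2\}$. The range of $Q^{(2)}$ is spanned by $e_1+e_2$ and $e_2+e_3$ and does not contain $e_2$, so node 2 is not a leaf.

\section{Layer learning algorithm}\label{sec:alg}

Split the data into three subsamples of size $n$, with empirical means $\widehat E_1,\widehat E_2,\widehat E_3$, and put $\delta_n=\sqrt{\log p/n}$. The algorithm uses an upper bound $\Lambda$ on $\|\Sigma\|$, a finite set of radii $\cR$, and constants $K,C_0,C_1,C_2$.

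For each $l$, let $\widehat\varphi_l(z)=\widehat E_1e^{zx_l}$ and choose $r_l\in\cR$ to maximize $\min_{|z|=r}|\widehat\varphi_l(z)|$. Define $\widehat Q^{(l)}$ by \eqref{eq:Q} with $r=r_l$ and $\widehat E_1$ in place of $E$. To test whether $l$ is a leaf of a set $\cS$, we first look for $w\in\mathbb R^p$, supported on $\cS$, such that
\begin{equation}\label{eq:LP}
\|w\|_1\le K,\qquad \|(\widehat Q^{(l)}w-e_l)_{\cS}\|_{\max}\le C_1\delta_n .
\end{equation}
If there is none, $l$ is declared a non-leaf. Feasibility is not conclusive, because all effects of $l$ may be smaller than $\delta_n$. We therefore select a solution by a fixed rule and form the real-valued function
\begin{equation}\label{eq:h}
\widehat h(x)=-\frac1{2\pi\ii}\oint_{|z|=r_l}\frac{ze^{zx_l}}{\widehat\varphi_l(z)}
\Big(w^\top x-\frac{\widehat E_1(w^\top x\,e^{zx_l})}{\widehat\varphi_l(z)}\Big)dz .
\end{equation}
It acts as an instrument for node $l$, being correlated with $\xi_l$ and almost uncorrelated with the span of all other noises.

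Let $\cU=\cS\setminus\{l\}$ and $\widehat\Sigma=\widehat E_1(xx^\top)$. Set $(L,\lambda)=(I,\Lambda)$ if $n<C_0p$, and $(L,\lambda)=(\widehat\Sigma_{\cU\cU}^{-1/2},2)$ otherwise. The effects of $l$ are aggregated by
\begin{equation}\label{eq:D}
D_{l,\cS}=\big\langle\widehat E_2(\widehat h(x)Lx_{\cU}),\,\widehat E_3(\widehat h(x)Lx_{\cU})\big\rangle,
\qquad\text{with noise level}\quad\rho_n=\frac{\sqrt{\lambda p\log p}+\lambda\log p}{n}.
\end{equation}
We take $D_{l,\cS}=0$ if $\cU$ is empty. Algorithm \ref{alg} collects these steps. It reports failure if an estimated layer is empty or a required inverse does not exist.

\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} three subsamples. Compute $r_l$ and $\widehat Q^{(l)}$ for all $l$, and set $\widehat\cS=\cN$, $t=0$.
\STATE \textbf{Repeat} until $\widehat\cS$ is empty:
\begin{itemize}
\item[a.] For each $l\in\widehat\cS$, solve \eqref{eq:LP} with $\cS=\widehat\cS$ and, if it is feasible, compute $D_{l,\widehat\cS}$.
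\item[b.] Let $\widehat\cA_t$ contain the nodes for which \eqref{eq:LP} is feasible and $D_{l,\widehat\cS}\le C_2\rho_n$.
\item[c.] Remove $\widehat\cA_t$ from $\widehat\cS$ and increase $t$ by one.
\end{itemize}
\STATE \textbf{Return:} $\widehat T=t$ and $\widehat\cA_0,\dots,\widehat\cA_{\widehat T-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}

Each circle may be replaced by $\lceil\sqrt n\rceil$ equally spaced points without changing the guarantees; see Appendix \ref{app:upper}. All residue matrices then cost $O(p^3n^{3/2})$ arithmetic operations. There are at most $p^2$ leaf tests. Each requires one linear program with $O(p)$ variables and constraints, and $O(np+n^{3/2}+p^3)$ further operations. The degree of this polynomial does not depend on the graph or on the noise laws.

\section{Statistical guarantees}\label{sec:theory}

Fix $\sigma\in(0,1]$, $\gamma\ge1$ and $\nu>0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these three numbers. The parameters $\Lambda\in[1,p]$ and $b\in(0,1]$ may vary freely with $p$.

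\begin{Assumption}\label{a:scale}
For every $j$, $\sigma_j\ge\sigma$, $\Sigma_{jj}\le1$ and $\sup_u|P(\xi_j\le u)-\Phi(u)|\ge\nu$.
\end{Assumption}
\begin{Assumption}\label{a:tail}
Every $\xi_j$ is sub-Gaussian with parameter $\gamma$.
\end{Assumption}
\begin{Assumption}\label{a:eig}
$\|\Sigma\|\le\Lambda$.
\end{Assumption}
\begin{Assumption}\label{a:gap}
For every $t\ge1$ and $l\in\cA_t$, $\sum_{k\in\cA_{t-1}}\beta_{kl}^2\ge b^2$.
\end{Assumption}

Let $\cP(p,\Lambda,b)$ be the class of models satisfying Assumptions \ref{a:scale}--\ref{a:gap}. Assumption \ref{a:eig} is automatic for $\Lambda=p$, and no lower bound on the eigenvalues is imposed. Assumption \ref{a:gap} quantifies the fact that every node of $\cA_t$ has a child in $\cA_{t-1}$. It allows every edge to be of order $b/\sqrt p$. For example, take layers of equal width $m$, connect consecutive layers by a Hadamard matrix divided by $2\sqrt m$, and let all $\sigma_j=1/2$. Then consecutive layers are completely connected, and one can take $\Lambda=1$ and $b=1/2$.

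\begin{lem}\label{lem:instr}
Suppose that Assumptions \ref{a:scale} and \ref{a:tail} hold, $n\ge\sqrt p$ and $\delta_n\le c$. There are $\cR,K,C_1$, depending only on $(\sigma,\gamma,\nu)$, such that the following holds with probability at least $1-6p^{-2}$ over the first subsample, for all $t$ and all $l\in\cS=\cS_t$. If $l\in\cA_t$, then \eqref{eq:LP} is feasible. Whether or not $l\in\cA_t$, every solution of \eqref{eq:LP} satisfies
\[
\big\|E\{\xi\,\widehat h(x)\}-e_l/\sigma_l\big\|\le C\delta_n,\qquad E|\widehat h(x)|^{88}\le C,
\]
where the expectations are over a new observation $x=A\xi$.
\end{lem}

The first bound is in the Euclidean norm over all $p$ noises. This is what permits summing $p$ squared effects in \eqref{eq:D} without accumulating bias.

\begin{theorem}[Recovery of all layers]\label{thm:upper}
There are tuning constants and a constant $C_*$, depending only on $(\sigma,\gamma,\nu)$, such that if $n\ge C_*n^*(p,\Lambda,b)$, then for every model in $\cP(p,\Lambda,b)$, Algorithm \ref{alg} applied to $3n$ observations satisfies
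\[
P\big(\widehat T=T\text{ and }\widehat\cA_t=\cA_t\text{ for all }t\big)\ge1-12p^{-2}.
\]
\end{theorem}

The algorithm does not use $b$ or $T$, and it does not use $\Lambda$ when $n\ge C_0p$. The next theorem shows that every factor in \eqref{eq:rate} is necessary.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There are absolute constants $\nu_0,c_*,p_0>0$ with the following property. Let $\sigma\le1/8$, $\nu\le\nu_0$ and $p\ge p_0$. If $n\le c_*n^*(p,\Lambda,b)$, then every estimator $\widehat\cA_0$ based on $n$ observations satisfies
\[
\sup_{\cP(p,\Lambda,b)}P(\widehat\cA_0\ne\cA_0)\ge1/3.
\]
This remains true if $T\le2$ and all terms $\sigma_j\xi_j$ share one known smooth density.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} give three regimes for the minimax sample size:
\[
n^*\asymp
\begin{cases}
\sqrt{\Lambda p\log p}\,/\,b^2,& b^2\ge\sqrt{\Lambda\log p/p},\\[2pt]
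p,& \sqrt{\log p/p}\le b^2\le\sqrt{\Lambda\log p/p},\\[2pt]
\sqrt{p\log p}\,/\,b^2,& b^2\le\sqrt{\log p/p}.
\end{cases}
\]
The plateau has a causal explanation. With fewer than $cp$ observations, a dense combination of observed upstream nodes acts like a hidden confounder and can mask the effects of another node. With more than $Cp$ observations it can be removed by whitening. For $\Lambda\le cp/\log p$, the smallest recoverable value of $b^2$ therefore falls by a factor of order $\sqrt\Lambda$ when $n$ increases from $cp$ to $Cp$.

\begin{cor}\label{cor:order}
Let $\sigma,\nu,p$ be as in Theorem \ref{thm:lower}, and let $\Lambda$ be fixed. The minimax sample size for returning some valid causal ordering over $\cP(p,\Lambda,b)$ is of order $\sqrt{p\log p}/b^2$. Moreover, the class contains a two-layer model in which deleting any one edge gives another model of the class and changes the law of $n$ observations by at most $b\sqrt{2n/p}$ in total variation.
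\end{cor}

At the minimax sample size this distance is $O((\log p/p)^{1/4})$. The layers of that model are then recovered exactly, although no edge can be detected even when all other parameters are known.

The sub-Gaussian assumption is used to produce zeros, and laws such as the Laplace law have none. When the depth is bounded, a variant of the method needs only four moments.

\begin{theorem}[Bounded fourth moments]\label{thm:moment}
Suppose that Assumptions \ref{a:scale}, \ref{a:eig} and \ref{a:gap} hold, that $\max_jE\xi_j^4\le\mu_4$, and that $T\le T_0$. There is a polynomial-time algorithm that recovers all layers with probability at least $1-p^{-2}$ from $C\sqrt p\log p$ observations, where $C$ and the tuning constants depend only on $(\sigma,\nu,\mu_4,\Lambda,b,T_0)$.
\end{theorem}

For $\mu_4\ge3$, $T_0\ge2$ and $\sigma,\nu$ as in Theorem \ref{thm:lower}, the models used in the lower bound belong to this class. The dependence on $p$ is then optimal up to a factor $\sqrt{\log p}$.

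\section{Discussion}\label{sec:disc}

We have determined the sample size needed to learn the topological layers of a linear non-Gaussian DAG without sparsity. It is governed by the aggregate strength of the edges between consecutive layers, and it can be far smaller than the sample size needed for any one edge. For very sparse graphs, the methods cited in the Introduction can use fewer observations and also return the edges.

The rate is sharp in $(p,\Lambda,b)$ but not in $(\sigma,\gamma,\nu)$. Our proof gives constants that are at least exponential in $1/\nu$, and we make no claim about the practical performance of Algorithm \ref{alg}. We do not know the optimal dependence on $\nu$, or whether the bound on the depth can be removed from Theorem \ref{thm:moment}.

\appendix

\section{Proofs for Section \ref{sec:layers}}\label{app:pop}

\paragraph{Proof of Lemma \ref{lem:zero}.}
Unit variance implies $\gamma\ge1$. Suppose that $M(z)=Ee^{z\xi}$ has no zero in $|z|\le R_0=30\gamma^2/\nu$. On this disk $\log M(z)=z^2/2+\sum_{k\ge3}c_kz^k$ has real part at most $\gamma^2R_0^2/2$. Carath\'eodory's coefficient inequality gives $|c_k|\le\gamma^2R_0^{2-k}$. For real $u$ with $|u|\le u_0=R_0/(8\gamma^2)$, we obtain
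\[
|\log M(\ii u)+u^2/2|\le\frac{2\gamma^2|u|^3}{R_0}\le\frac{u^2}4,
\qquad\text{hence}\qquad
|M(\ii u)-e^{-u^2/2}|\le\frac{2\gamma^2|u|^3}{R_0}e^{-u^2/4}.
\]
Esseen's smoothing inequality \citep[Section XVI.3]{Feller1971} now gives the contradiction
\[
\nu\le\frac1\pi\int_{-u_0}^{u_0}\frac{|M(\ii u)-e^{-u^2/2}|}{|u|}\,du+\frac{24}{\pi\sqrt{2\pi}\,u_0}\le\frac{29\gamma^2}{R_0}<\nu. \tag*{$\square$}
\]

\paragraph{Proof of Theorem \ref{thm:pop}.}
By independence of the noises,
\begin{equation}\label{eq:Hdiag}
H_l(z)=\sum_j(M_j'/M_j)'(a_{lj}z)\,a_ja_j^\top .
\end{equation}
Terms with $a_{lj}=0$ are constant. If $z_0$ is a zero of $M_j(a_{lj}z)$ of multiplicity $q$, the $j$-th scalar coefficient equals $-q\,a_{lj}^{-2}(z-z_0)^{-2}$ plus a function holomorphic near $z_0$. After multiplication by $z$, its residue is $-q/a_{lj}^2$. There are no other poles, which proves \eqref{eq:Qform}.

Write $Q=Q^{(l)}=A_{\cN\cI}\Omega A_{\cN\cI}^\top$ with $\Omega=\diag(q_j/a_{lj}^2)_{j\in\cI}$, and let $l\in\cI\cap\cS_t$. All other members of $\cI$ are ancestors of $l$. Hence $\cI\subseteq\cS_t$ and $A_{\cI\cI}e_l=\sigma_le_l$. In a causal order, $A_{\cI\cI}$ is triangular with diagonal entries $\sigma_j$, so it is invertible. We record two consequences.

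First, the vector $w^*$ supported on $\cI$ with $w^*_{\cI}=A_{\cI\cI}^{-\top}\Omega^{-1}e_l/\sigma_l$ satisfies
\begin{equation}\label{eq:wstar}
Qw^*=a_l/\sigma_l .
\end{equation}
Second, for every $w$ we have $Qw=A\theta$ with $\theta$ supported on $\cI$. Restricting this identity to the rows in $\cI$ gives
\begin{equation}\label{eq:theta}
\theta_{\cI}-e_l/\sigma_l=A_{\cI\cI}^{-1}(Qw-e_l)_{\cI}.
\end{equation}

If $l\in\cA_t$, then $w^*$ solves the equation in the theorem, by \eqref{eq:nocancel} and \eqref{eq:wstar}. Conversely, extend any solution by zeros. Then \eqref{eq:theta} gives $\theta=e_l/\sigma_l$, so $(a_l)_{\cS_t}=\sigma_le_l$, and \eqref{eq:nocancel} gives $l\in\cA_t$. \hfill$\square$

\section{Proof of the upper bound}\label{app:upper}

We use two standard inequalities. First, let $Y_1,\dots,Y_n$ be i.i.d.\ centered vectors in a separable Hilbert space with $\|Y_1\|\le\tau$ and $\sup_{\|u\|\le1}E\langle u,Y_1\rangle^2\le v^2$. By \citet{Bousquet2002}, with probability at least $1-e^{-s}$,
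\begin{equation}\label{eq:bousquet}
\|\bar Y\|\le2E\|\bar Y\|+v\sqrt{2s/n}+2\tau s/n .
\end{equation}
Second, let $X$ be an $N\times d$ matrix of independent centered entries with variance one and sub-Gaussian parameter $\gamma$. There is $C_0=C_0(\gamma)\ge1$ such that for $N\ge C_0d$,
\begin{equation}\label{eq:cov}
P\big(\tfrac12I\preceq X^\top X/N\preceq2I\big)\ge1-2e^{-d};
\end{equation}
see \citet[Theorem 4.6.1]{Vershynin2018}. This is the constant $C_0$ of the algorithm.

\begin{lem}\label{lem:conc}
Let $Z_1,\dots,Z_n$ be i.i.d.\ in a separable Hilbert space, with $E\|Z_1\|^{44}\le V^{44}$ and $\sup_{\|u\|\le1}E\langle u,Z_1\rangle^2\le v^2$. If $n\ge\sqrt p$, then with probability at least $1-2p^{-5}$,
\[
\|\bar Z-EZ_1\|\le C(V+v\sqrt{\log p})/\sqrt n,
\]
where $C$ is absolute.
\end{lem}

\begin{proof}
Put $Z_i'=Z_i1\{\|Z_i\|\le Vn^{1/4}\}$. Some $Z_i'$ differs from $Z_i$ with probability at most $n^{-10}\le p^{-5}$. The third moment gives $\|EZ_1-EZ_1'\|\le V/\sqrt n$, and the second gives $E\|\bar Z'-EZ_1'\|\le V/\sqrt n$. Apply \eqref{eq:bousquet} to $Z_i'-EZ_1'$ with $\tau=2Vn^{1/4}$ and $s=5\log p\le10\log n$. Its last term is at most $CV/\sqrt n$.
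\end{proof}

\paragraph{Proof of Lemma \ref{lem:instr}.}
\emph{Step 1: the radii.} Put $R=30\gamma^2/(\nu\sigma)$. Every $\varphi_l$ belongs to the family $\mathcal F$ of entire functions with $f(0)=1$ and $|f(z)|\le e^{\gamma^2|z|^2/2}$. By Montel's theorem, $\mathcal F$ is compact under locally uniform convergence. Since zeros are isolated, it is covered by the open sets $\{f:\min_{|z|=r}|f(z)|>4\kappa\}$ with $r\in[2R,3R]$ and $\kappa>0$. A finite subcover gives a finite set $\cR\subset[2R,3R]$ and a constant $\kappa>0$ such that
\[
\max_{r\in\cR}\min_{|z|=r}|f(z)|>4\kappa\qquad\text{for all }f\in\mathcal F.
\]

Take any $r\in\cR$ whose circle contains no zero of $\varphi_l$. Lemma \ref{lem:zero} gives $l\in\cI$. Jensen's formula on the circle of radius $3eR$ gives $|\cI|\le\sum_jq_j\le34\gamma^2R^2$. The entries of $A_{\cI\cI}$ are bounded by one, and its determinant is at least $\sigma^{|\cI|}$. Thus $\|A_{\cI\cI}^{-1}\|\le C$. Since $\Omega\succeq I$, there is a constant $K$ with $\|w^*\|_1\le K$.

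\emph{Step 2: the residue matrices.} For $f\in\{1,x_j,x_jx_k\}$, regard $z\mapsto fe^{zx_l}$ as a random element of the real Hilbert space of square-integrable complex functions on $|z|=4R$. Its norm has bounded 44th moment, since all coordinates of $x$ are sub-Gaussian with parameter $\gamma$. There are at most $3p^3$ such elements. By Lemma \ref{lem:conc} and Cauchy's formula, with probability at least $1-6p^{-2}$ they all satisfy
\begin{equation}\label{eq:unif}
\sup_{|z|\le3R}\big|(\widehat E_1-E)(fe^{zx_l})\big|\le C\delta_n .
\end{equation}
Work on this event, with $C\delta_n\le\kappa$. On the selected circle, $|\widehat\varphi_l|\ge3\kappa$ and $|\varphi_l|\ge2\kappa$. Let $Q$ be the population residue matrix for the radius $r_l$. All moments in \eqref{eq:Q} are entrywise bounded, so $\|\widehat Q^{(l)}-Q\|_{\max}\le C\delta_n$. Choose $C_1$ so that $K\|\widehat Q^{(l)}-Q\|_{\max}\le C_1\delta_n$. If $l\in\cA_t$, then $w^*$ is feasible by \eqref{eq:wstar}.

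\emph{Step 3: the instrument.} Every solution $w$ of \eqref{eq:LP} has $\|(Qw-e_l)_{\cS}\|_{\max}\le2C_1\delta_n$. By \eqref{eq:theta}, $Qw=A\theta$ with $\|\theta-e_l/\sigma_l\|\le C\delta_n$. Define $h$ by \eqref{eq:h} with the same $w$ and $r_l$, but with population moments. Fubini's theorem gives $E\{xh(x)\}=Qw$, so $E\{\xi h(x)\}=\theta$. Put $G(x)=e^{3R|x_l|}(1+|w^\top x|)$. From \eqref{eq:unif} and $\|w\|_1\le K$,
\[
|\widehat h|\le CG,\qquad|\widehat h-h|\le C\delta_nG,\qquad EG^{88}\le C.
\]
The noises are orthonormal in $L^2$, so Bessel's inequality gives
\[
\|E\{\xi(\widehat h-h)\}\|\le\{E(\widehat h-h)^2\}^{1/2}\le C\delta_n .
\]
This proves the lemma.

Finally, Cauchy's formula also gives \eqref{eq:unif} for derivatives in $z$. Replace each circle by its $\lceil\sqrt n\rceil$ scaled roots of unity. The minima used to select $r_l$ change by $O(n^{-1/2})$, so both moduli still exceed $\kappa$ on the selected circle. The Riemann sums for $\widehat Q^{(l)}$ and $\widehat h$ have errors $O(n^{-1/2})$ per entry and $O(n^{-1/2})(1+|x_l|)G$, respectively. These errors are absorbed in the bounds above. \hfill$\square$

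\paragraph{Proof of Theorem \ref{thm:upper}.}
For large $C_*$, Lemma \ref{lem:instr} applies. Condition on a first subsample in the event of that lemma. If $n\ge C_0p$, also require $\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$, which by \eqref{eq:cov} fails with probability at most $2e^{-p}$. Fix a true set $\cS=\cS_t$ and $l\in\cS$. Put
\[
F=LA_{\cU\cN},\qquad\text{so that}\qquad Lx_{\cU}=F\xi,\quad\|F\|^2\le\lambda,\quad\|F\|_F^2\le2p.
\]

\emph{Step 1: the signal.} Let $\zeta=\|Fe_l\|^2/\sigma_l^2$. If $l\in\cA_t$, then $\zeta=0$. We claim that $\zeta\ge b^2/4$ otherwise. For $L=I$ this follows from \eqref{eq:nocancel}.

In the whitened case, $\zeta\ge\omega/(2\sigma_l^2)$, where $\omega=(a_l)_{\cU}^\top\Sigma_{\cU\cU}^{-1}(a_l)_{\cU}$ is the squared length of the projection of $\xi_l$ on the span of $x_{\cU}$. Within the span of $\xi_{\cS}$, the orthogonal complement of this space is spanned by
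\[
(\Sigma_{\cS\cS}^{-1}x_{\cS})_l=\xi_l/\sigma_l-\sum_{k\in\cU}\beta_{kl}\xi_k/\sigma_k .
\]
Put $u=\sum_{k\in\cU}\beta_{kl}^2/\sigma_k^2\ge b^2$. Then $\omega=1-(1+\sigma_l^2u)^{-1}$, so $\omega/\sigma_l^2\ge u/(1+u)\ge b^2/2$. The claim follows.

\emph{Step 2: the bias.} Suppose that \eqref{eq:LP} is feasible, and let $Z=\widehat h(x)F\xi$ and $\mu=EZ$. By Lemma \ref{lem:instr},
\begin{equation}\label{eq:bias}
\|\mu-Fe_l/\sigma_l\|^2\le C\lambda\delta_n^2\le C\rho_n .
\end{equation}

\emph{Step 3: the fluctuation.} For a fixed matrix $W$, Minkowski's inequality applied to the squared coordinates gives $(E\|WF\xi\|^{88})^{1/88}\le C\|WF\|_F$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:conc} applies to $WZ$ with $V=C\|WF\|_F$ and $v=C\|WF\|$. Hence, for $\Delta_i=\widehat E_iZ-\mu$ and each $i\in\{2,3\}$, with probability at least $1-2p^{-5}$,
\[
\|W\Delta_i\|\le C\big(\|WF\|_F+\|WF\|\sqrt{\log p}\big)/\sqrt n .
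\]
We use this four times: with $W=\mu^\top$ for $i=2,3$; with $W=F^\top$ for $i=2$; and, conditionally on the second subsample, with $W=\Delta_2^\top$ for $i=3$. Since $\|F^\top F\|_F\le\sqrt{2\lambda p}$, we obtain
\begin{align*}
|\mu^\top\Delta_2|+|\mu^\top\Delta_3|&\le C\sqrt\lambda\,\delta_n\|\mu\|\le\tfrac12\|\mu\|^2+C\rho_n,\\
|\Delta_2^\top\Delta_3|&\le C\delta_n\|F^\top\Delta_2\|\le C\delta_n\frac{\sqrt{\lambda p}+\lambda\sqrt{\log p}}{\sqrt n}=C\rho_n .
\end{align*}
Now $D_{l,\cS}=\|\mu\|^2+\mu^\top\Delta_2+\mu^\top\Delta_3+\Delta_2^\top\Delta_3$. Together with \eqref{eq:bias}, this yields a constant $C_2$ such that
\begin{equation}\label{eq:sandwich}
\zeta/4-C_2\rho_n\le D_{l,\cS}\le3\zeta+C_2\rho_n .
\end{equation}

\emph{Step 4: all layers.} Take $C_*\ge C_0$. If $n\ge C_0p$, then $\rho_n\le4\sqrt{p\log p}/n\le4b^2/C_*$. If $n<C_0p$, the minimum in \eqref{eq:rate} is its second term. Then $\Lambda\log p\le p$, and $\rho_n\le2\sqrt{\Lambda p\log p}/n\le2b^2/C_*$. For large $C_*$ we have $2C_2\rho_n<b^2/16$ in both cases.

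By Step 1 and \eqref{eq:sandwich}, the test on $\cS_t$ therefore accepts $l$ if and only if $l\in\cA_t$. The sets $\cS_t$ are deterministic, and there are at most $p^2$ pairs $(t,l)$. All these tests are correct outside an event of probability at most $6p^{-2}+2e^{-p}+8p^{-3}\le12p^{-2}$. By induction on $t$, they are exactly the tests that the algorithm performs. \hfill$\square$

\section{Proof of the lower bound}

Let $\xi^\circ=(g+\eta)/\sqrt2$, where $g$ is standard normal and $\eta$ is an independent uniform sign. This variable has a smooth density, variance one, fourth moment $5/2$ and sub-Gaussian parameter one. Let $\nu_0>0$ be its Kolmogorov distance from the standard normal law.

\begin{lem}\label{lem:chi}
Let $u_1,\dots,u_m\in\mathbb R^n$ have independent entries distributed as $\xi^\circ$, and let $G_1,\dots,G_k$ be independent $N(0,\frac12I_n)$ vectors, independent of the $u_l$. Under $P_0$ put $Y_j=G_j$. Under $P_1$ put $Y_j=\alpha s_ju_l+G_j$, where $l$ is uniform on $\{1,\dots,m\}$ and the $s_j$ are uniform signs, all drawn independently. If $n\ge m^{1/3}$ and $k\alpha^4n^2\le(\log m)/16$, then the total variation distance between the two laws of $(u,Y)$ tends to zero as $m\to\infty$, uniformly in $n,k,\alpha$.
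\end{lem}

\begin{proof}
By Bernstein's inequality, outside an event of probability at most $2m^2e^{-c\sqrt n}$ we have $\|u_l\|^2\le2n$ and $|u_l^\top u_{l'}|\le n^{3/4}$ for all $l\ne l'$. Condition on such $u$. The second moment of the likelihood ratio under $P_0$ is
\[
\frac1{m^2}\sum_{l,l'}\cosh^k(2\alpha^2u_l^\top u_{l'})
\le\frac{e^{8k\alpha^4n^2}}m+e^{2k\alpha^4n^{3/2}}
\le m^{-1/2}+\exp\Big(\frac{\log m}{8\sqrt n}\Big).
\]
The right side tends to one, which proves the lemma.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}.}
Give every $\xi_j$ the law of $\xi^\circ$ and take $\sigma_j=1/8$. When comparing laws, we multiply the data by 8, and write $\mathbf x_j\in\mathbb R^n$ for the resulting observations of node $j$. Put $m=\lfloor p/3\rfloor$ and fix disjoint sets $\cV_1,\cV_2,\cV_3$ of size $m$.

We construct two pairs of priors. In each pair, $\cV_1\subseteq\cA_0$ under the null prior and $\cV_1\not\subseteq\cA_0$ under the alternative. Suppose that both priors give probability $1-o(1)$ to $\cP(p,\Lambda,b)$ and that the two mixture laws of the data are at distance $o(1)$. Then every estimator has maximal error at least $1/2-o(1)$. The same holds for all smaller sample sizes, since observations can be discarded. All $o(1)$ terms below are uniform in $\Lambda$ and $b$.

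\emph{First construction.} The null graph is empty. Under the alternative, choose $l\in\cV_1$ uniformly and put $\beta_{vl}=\alpha s_v$ for $v\in\cV_2$, with $\alpha=b/\sqrt m$ and independent uniform signs. These models have $\|A\|\le1/4$ and belong to the class. The columns $\mathbf x_v$, $v\in\cV_2$, are obtained from the $Y_j$ of Lemma \ref{lem:chi}, with $k=m$, by adding independent sign vectors divided by $\sqrt2$. The lemma applies with
\[
n_1=\big\lfloor\sqrt{m\log m}/(4b^2)\big\rfloor .
\]

\emph{Second construction.} Put $q=\lfloor\min\{\Lambda,m/(33\log m)\}\rfloor$ and $k=\lfloor m/q\rfloor$. For large $m$, we have $q\ge1$, $k\ge32\log m$ and $m/2\le kq\le m$. Choose $k$ disjoint groups of size $q$ in $\cV_2$. Let $\Gamma$ be a $k\times m$ matrix of independent $N(0,4/m)$ entries, with columns indexed by $\cV_3$. Under both priors, each node $v$ of group $j$ has $\beta_{vi}=\Gamma_{ji}$ for $i\in\cV_3$. Under the alternative it also has $\beta_{vl}=\alpha s_j$, where $l\in\cV_1$ is uniform, the $s_j$ are independent uniform signs, and $\alpha=b/\sqrt{kq}$. There are no other edges.

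We first check membership in the class. The Gaussian operator norm bound gives $P(\|\Gamma\|>6)\le e^{-m/2}$, and $P(\chi_k^2\le k/2)\le e^{-k/16}\le m^{-2}$. So with probability $1-o(1)$,
\[
\|\Gamma\|\le6,\qquad\sum_v\beta_{vi}^2=q\sum_j\Gamma_{ji}^2\ge\frac{2kq}m\ge b^2\quad\text{for all }i\in\cV_3 .
\]
Under the alternative, $\sum_v\beta_{vl}^2=b^2$. Since $B^2=0$, we have $A=(I+B)/8$. Hence $\Sigma_{jj}\le38/64$ and $\|A\|\le(2+6\sqrt q)/8\le\sqrt\Lambda$. All four assumptions hold.

Next we compare the mixtures. Let $X$ be the $n\times m$ data matrix of $\cV_3$. If $m^{1/3}\le n\le m/C_0(1)$, then \eqref{eq:cov}, applied to $X^\top$, gives $XX^\top/m\succeq\frac12I_n$ with probability $1-o(1)$. Condition on such an $X$. Under either prior, the vectors $f_j=X\Gamma_{j\cdot}^\top$ are independent $N(0,4XX^\top/m)$. We may therefore write $f_j=G_j+G_j'$ with independent Gaussian terms and $G_j\sim N(0,\frac12I_n)$. For $v$ in group $j$,
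\[
\mathbf x_v=Y_j+G_j'+\boldsymbol\xi_v ,
\]
where $\boldsymbol\xi_v$ is the noise of node $v$ and $Y_j$ is as in Lemma \ref{lem:chi}, with $u$ the data of $\cV_1$. Thus the data are the same randomized function of $(u,Y)$ under both priors. Since $k\alpha^4\le2b^4/(mq)$, the lemma applies with
\[
n_2=\Big\lfloor\min\Big\{\frac m{C_0(1)},\frac{\sqrt{qm\log m}}{6b^2}\Big\}\Big\rfloor
\ge c\min\Big\{p,\frac{\sqrt{\Lambda p\log p}}{b^2}\Big\}.
\]
The last inequality uses $q\ge\frac12\min\{\Lambda,m/(33\log m)\}$ and $b\le1$. Both $n_1$ and $n_2$ exceed $m^{1/3}$ for large $m$, and $\max\{n_1,n_2\}\ge c_*n^*(p,\Lambda,b)$. \hfill$\square$

\paragraph{Proof of Corollary \ref{cor:order}.}
The upper bound follows from Theorem \ref{thm:upper}. For the lower bound, compare the alternative of the first construction with the one obtained by exchanging $\cV_1$ and $\cV_2$. For $n\le n_1$, both mixtures are within $o(1)$ of the law under the empty graph. In any valid ordering, the first member of $\cV_1\cup\cV_2$ lies in $\cV_1$ under one prior and in $\cV_2$ under the other. Every ordering method therefore has maximal error at least $1/2-o(1)$.

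For the last statement, let one node have $m$ children, each with weight $\alpha=b/\sqrt{m-1}$. This model remains in the class after one edge is deleted. Revealing the sign components of the noises shows that the Kullback--Leibler divergence between the two samples is at most $n\alpha^2$. Pinsker's inequality and $m-1\ge p/4$ complete the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:moment}}

In this section, constants depend on $(\sigma,\nu,\mu_4,\Lambda,b,T_0)$. As before, it suffices to construct a leaf test that is correct for all true sets $\cS=\cS_t$ and all $l\in\cS$.

\emph{Step 1: a substitute for the residue matrix.} Let $\phi_j$ be the characteristic function of $\xi_j$. For $|s|\le1$ we have $|\phi_j(s)-1|\le1/2$. The function $\chi_j=-(\log\phi_j)''-1$ thus satisfies $\chi_j(0)=0$ and $|\chi_j'|\le C$ on $[-1,1]$.

We claim that $\sup_{0\le s\le\sigma}|\chi_j(s)|\ge2\kappa$ for a constant $\kappa>0$. Otherwise there is a sequence of admissible laws for which this supremum tends to zero. The fourth moment bound gives a weakly convergent subsequence along which the characteristic functions and their first two derivatives converge. The limiting characteristic function is $e^{-s^2/2}$ near zero. The limit has the moments of the standard normal law and is therefore standard normal. As $\Phi$ is continuous, the distribution functions converge uniformly, contrary to Assumption \ref{a:scale}.

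For $u\in[0,1]$, we have $|\varphi_l(\ii u)|\ge1/2$, and the computation in \eqref{eq:Hdiag} gives
\[
P_u:=H_l(\ii u)-\Sigma=A\diag(d_1,\dots,d_p)A^\top,\qquad d_j=\chi_j(a_{lj}u),\quad|d_j|\le C|a_{lj}|.
\]
By the claim and the Lipschitz bound, a fixed finite grid in $[0,1]$ contains a point $u$ with $|d_l|\ge\kappa$. For complex $w$ supported on $\cS$, put $\Psi(u,w)=\|(P_uw-e_l)_{\cS}\|^2$.

\emph{Step 2: a population gap.} Every principal submatrix of $A$ has the form $A_{\cJ\cJ}=D(I+N)$, where $D=\diag(\sigma_j)_{j\in\cJ}$, $\|N\|\le1+\sqrt\Lambda/\sigma$ and $N^{T_0}=0$. The finite Neumann series gives $\|A_{\cJ\cJ}^{-1}\|\le C$.

Suppose that $l\notin\cA_t$, and let $\cJ\subseteq\cS$ consist of $l$ and its ancestors. For all $u$ and $w$, we have $P_uw=A\theta$ with $\theta$ supported on $\cJ$. As in \eqref{eq:theta}, $\|\theta-e_l/\sigma_l\|\le C\Psi(u,w)^{1/2}$. By \eqref{eq:nocancel},
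\[
b\le\|(a_l/\sigma_l-e_l)_{\cS}\|\le(1+C\sqrt\Lambda)\,\Psi(u,w)^{1/2}.
\]
Thus $\Psi(u,w)\ge\varepsilon_0$ for a constant $\varepsilon_0>0$.

Suppose instead that $l\in\cA_t$, and choose a grid point with $|d_l|\ge\kappa$. For $0<\eta<\sigma$, let $\cJ=\{j:|a_{lj}|>\eta\}$. Then $l\in\cJ\subseteq\cS$ and $|\cJ|\le\eta^{-2}$. Let $w$ be supported on $\cJ$ with $w_{\cJ}=A_{\cJ\cJ}^{-\top}e_l/(\sigma_ld_l)$. We have $\|w\|\le C$ and $\|w\|_1\le C/\eta$, with $C$ independent of $\eta$. The vector $\diag(d_j)A^\top w$ equals $e_l/\sigma_l$ on $\cJ$, and its restriction to the complement has norm at most $C\eta$. Hence $\Psi(u,w)\le C\eta^2$. Fixing $\eta$ small enough gives $\Psi(u,w)\le\varepsilon_0/4$ and $\|w\|_1\le K'$ for a constant $K'$.

\emph{Step 3: estimation.} With $\Xi=(P_u)_{\cS\cS}^*(P_u)_{\cS\cS}$, where $*$ is the conjugate transpose,
\[
\Psi(u,w)=w_{\cS}^*\Xi w_{\cS}-2\,{\rm Re}(P_uw)_l+1 .
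\]
Column $j$ of $(P_u)_{\cS\cS}$ is a linear combination of the three vectors $E(fx_{\cS})$ with $f=x_je^{\ii ux_l}$, $e^{\ii ux_l}$ and $x_j$. The coefficients are $1/\varphi_l(\ii u)$, $-E(x_je^{\ii ux_l})/\varphi_l(\ii u)^2$ and $-1$.

For each such $f$, the fourth moment bound gives $E(|f|^2x_{\cS}x_{\cS}^\top)\preceq CI$. Consequently each inner product $\langle E(fx_{\cS}),E(f'x_{\cS})\rangle$ is bounded. Its unbiased estimator, the inner product of empirical means from two independent batches of size $n'$, has variance at most $C(1/n'+p/n'^2)$. Empirical means of the scalar moments in the coefficients and in $P_u$ have variance at most $C/n'$.

Fix $\varepsilon_1>0$. Take $n'=\lceil C\sqrt p\rceil$, repeat the estimates on $\lceil C\log p\rceil$ independent pairs of batches, and take medians of real and imaginary parts. There are $O(p^4)$ quantities over all $(t,l,u)$. For $C$ large enough in terms of $\varepsilon_1$, the inequalities of Chebyshev and Hoeffding show that, with probability at least $1-p^{-2}$, all entries of all matrices $\Xi$ and $P_u$ are estimated within $\varepsilon_1$.

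As in \citet{Datta2017}, replace the estimate of $\Xi$ by a Hermitian positive semidefinite matrix within $2\varepsilon_1$ of it entrywise. This semidefinite program is strictly feasible, because $\Xi\succeq0$. The resulting estimate of $\Psi$ is convex in $w$, and its error on $\|w\|_1\le K'$ is at most $(3K'^2+2K')\varepsilon_1$. Choose $\varepsilon_1$ to make this at most $\varepsilon_0/8$. Compute the minimum over the grid and over $\|w\|_1\le K'$ to accuracy $\varepsilon_0/8$, and declare $l$ a leaf when it is at most $\varepsilon_0/2$. By Step 2 all these tests are correct. They take polynomial time and use $O(\sqrt p\log p)$ observations in total. \hfill$\square$

\begin{thebibliography}{99}
\bibitem[Bousquet(2002)]{Bousquet2002} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.
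\bibitem[Cai et~al.(2011)]{Cai2011} T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106:594--607, 2011.
\bibitem[Chen and Qin(2010)]{Chen2010} S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.}, 38:808--835, 2010.
\bibitem[Datta and Zou(2017)]{Datta2017} A. Datta and H. Zou. CoCoLasso for high-dimensional error-in-variables regression. \emph{Ann. Statist.}, 45:2400--2426, 2017.
\bibitem[Eremenko and Fryntov(2021)]{Eremenko2021} A. Eremenko and A. Fryntov. Stability in the Marcinkiewicz theorem. \emph{J. Math. Phys. Anal. Geom.}, 17, 2021.
\bibitem[Feller(1971)]{Feller1971} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II, second edition. Wiley, 1971.
\bibitem[Goyal et~al.(2014)]{Goyal2014} N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. In \emph{STOC}, 2014.
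\bibitem[Ingster et~al.(2010)]{Ingster2010} Y. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4:1476--1526, 2010.
\bibitem[Mackey et~al.(2018)]{Mackey2018} L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. In \emph{ICML}, 2018.
\bibitem[Michelen and Sahasrabudhe(2019)]{Michelen2019} M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.
\bibitem[Oh et~al.(2025)]{Oh2025} S. Oh, S. Han and G. Park. Optimal estimation of linear non-Gaussian structure equation models. In \emph{AISTATS}, 2025.
\bibitem[Oh et~al.(2026)]{Oh2026} S. Oh, S. Han and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.
\bibitem[Schultheiss and B\"uhlmann(2023)]{Schultheiss2023} C. Schultheiss and P. B\"uhlmann. Ancestor regression in linear structural equation models. \emph{Biometrika}, 110:1117--1124, 2023.
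\bibitem[Shimizu et~al.(2006)]{Shimizu2006} S. Shimizu, P. O. Hoyer, A. Hyv\"arinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.}, 7:2003--2030, 2006.
\bibitem[Shimizu et~al.(2011)]{Shimizu2011} S. Shimizu et al. DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. \emph{J. Mach. Learn. Res.}, 12:1225--1248, 2011.
\bibitem[Sogawa et~al.(2011)]{Sogawa2011} Y. Sogawa et al. Estimating exogenous variables in data with more variables than observations. \emph{Neural Networks}, 24:875--880, 2011.
\bibitem[Vershynin(2018)]{Vershynin2018} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang and Drton(2020)]{Wang2020} Y. S. Wang and M. Drton. High-dimensional causal discovery under non-Gaussianity. \emph{Biometrika}, 107:41--59, 2020.
\bibitem[Yanashima et~al.(2026)]{Yanashima2026} S. Yanashima, K. Kanamori and H. Suzuki. AdaPS-LiNGAM: adaptive predecessor selection for linear non-Gaussian acyclic models under small-sample settings. arXiv:2610.09782, 2026.
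\bibitem[Yeredor(2000)]{Yeredor2000} A. Yeredor. Blind source separation via the second characteristic function. \emph{Signal Processing}, 80:897--902, 2000.
\bibitem[Zhao et~al.(2021)]{Zhao2021} R. Zhao, X. He and J. Wang. Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. arXiv:2111.00740, 2021.
\bibitem[Zscheischler et~al.(2011)]{Zscheischler2011} J. Zscheischler, D. Janzing and K. Zhang. Testing whether linear equations are causal: a free probability theory approach. In \emph{UAI}, 2011.
\end{thebibliography}

\end{document}
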